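# Uniform Log-Sobolev Inequalities for Noisy SGD on Smooth Non-convex Losses: The Sharp Price of the Transient

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the iterates of Stochastic Gradient Langevin Dynamics (SGLD) inherit the log-Sobolev inequality (LSI) of their Gibbs target. Let the losses be $L$-smooth with bounded minibatch noise, let the target at inverse temperature $\beta$ have LSI constant $c_\pi$, and put $\kappa=\beta Lc_\pi$. Start from a Gaussian of variance $1/(\beta L)$ whose 2-Rényi divergence from the target is at most $H$, typically of order $d$.

For step sizes below a threshold of order $1/d$, we prove that every iterate satisfies an LSI with constant $O_{\kappa,\varepsilon}(H^{\kappa+\varepsilon})\,c_\pi$. After a burn-in time logarithmic in $H$, the constant is at most $400c_\pi$. Neither convexity nor dissipativity is assumed. The exponent is sharp for every $\kappa>1$: we construct smooth targets for which the Langevin diffusion, and its discretization at small enough steps, reach Poincaré constant $H^{\kappa-\varepsilon}c_\pi$.

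For smooth dissipative losses, we also prove a time-uniform LSI, with a constant exponential in $d$, conditionally on any batch sequence and for a dimension-free range of step sizes.

## 1. Introduction

A noisy gradient step has two effects on a pair of training runs. The gradient moves their laws apart, and the Gaussian noise brings them together. The second effect is a strict contraction when the law of the current iterate satisfies a log-Sobolev inequality. An LSI that holds uniformly along the run therefore gives generalization and privacy bounds that stay finite without early stopping (Chourasia et al., 2021; Ye & Shokri, 2022; Dadi & Cevher, 2025).

The difficulty is to prove that LSI. Without strong convexity, following the constant one step at a time gives only

$$c_{\rm LS}(X_{k+1})\le(1+\eta L)^2c_{\rm LS}(X_k)+O(\eta/\beta),$$

which diverges exponentially even when the iterates approach a target with an excellent constant. Closeness to the target does not resolve this, because a set of tiny mass can destroy an LSI.

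Dadi & Cevher (2025) single out this obstacle. They propose a uniform LSI under dissipativity. When only the target is known to satisfy an LSI, they work around the obstacle, at the cost of additive terms unrelated to stability. This leaves the following question.

*Does an LSI for the target force an LSI for all the iterates, and how large can the constant become on the way?*

We show that, for smooth losses, bounded noise and small steps, it does. In the worst case the diverging recursion is essentially correct until the mixing time, after which the constant falls to the order of the target's.

**Contributions:**

- **Isoperimetry of the target suffices** (Theorem 5.1). Assume smoothness, bounded gradient noise, a Gaussian start and steps of order at most $1/d$. Then the LSI constant never exceeds $O_{\kappa,\varepsilon}(H^{\kappa+\varepsilon})c_\pi$, and it is at most $400c_\pi$ after burn-in.
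- **The exponent is exactly $\kappa$** (Theorem 5.2). For fixed $\kappa>1$, $H=d$ and small enough steps, the worst-case uniform constant is $d^{\kappa+o(1)}c_\pi$. The leading term of the burn-in time is also sharp.
- **Stability without ergodicity terms** (Corollary 5.3). Under the assumptions of Theorem 5.1, the KL and Rényi divergences between two runs are bounded by a multiple of the gradient sensitivity. The bound depends on the dimension only through $\log H$.
- **Dissipativity suffices at dimension-free step sizes** (Theorem 6.1). For $L$-smooth, $(m,b)$-dissipative losses and a centered Gaussian start, a uniform LSI holds for every batch sequence and every $\eta\le m/(2L^2)$. Its constant is exponential in $d$.

## 2. Setup

### 2.1. Notation

We write $D_q$ for the Rényi divergence and $\mathrm{KL}=D_1$. The constant $c_{\rm LS}(\nu)$ is the smallest $c$ such that

$$\operatorname{Ent}_\nu f\le \frac c2\,\mathbb E_\nu\frac{|\nabla f|^2}{f}\qquad(f>0).$$

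Equivalently, $\operatorname{Ent}_\nu u^2\le 2c\,\mathbb E_\nu|\nabla u|^2$. The Poincaré constant satisfies $c_{\rm P}(\nu)\le c_{\rm LS}(\nu)$. The letters $C,c$ otherwise denote positive universal constants, and subscripts indicate further dependence.

### 2.2. SGLD in natural units

Let $F_n$ be the empirical loss. Let $g(x,B)$ be the gradient of a $C^2$, $L$-smooth minibatch loss, with $\mathbb E_Bg(\cdot,B)=\nabla F_n$. SGLD is the recursion

$$X_{k+1}=X_k-\eta g(X_k,B_k)+\sqrt{2\eta/\beta}\,N_{k+1},$$

where the $B_k$ are i.i.d., the $N_k$ are standard Gaussian, and these variables and $X_0$ are independent.

Multiply the weights by $\sqrt{\beta L}$ and the gradients by $\sqrt{\beta/L}$. Let $V$ be $\beta F_n$ in the new coordinates, and put $h=\eta L$. The recursion becomes

$$X_{k+1}=X_k-h\,g(X_k,B_k)+\sqrt{2h}\,N_{k+1},\tag{1}$$

where every $g(\cdot,B)$ is **1-Lipschitz** and $\mathbb E_Bg=\nabla V$. We use these units from now on. LSI constants in the original units are obtained by dividing by $\beta L$.

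Let $K$ be the transition kernel of (1), $\mu_k$ the law of $X_k$, $\pi\propto e^{-V}$ and $\psi_k=d\mu_k/d\pi$. Let $P_t$ be the semigroup of the diffusion $dZ_t=-\nabla V(Z_t)dt+\sqrt2\,dB_t$.

**Assumption 2.1** (Isoperimetry). $c_{\rm LS}(\pi)\le\kappa$, where $\kappa\ge1$.

**Assumption 2.2** (Bounded noise). $|g(x,B)-\nabla V(x)|\le\sigma$ for all $x,B$.

Full-batch gradients have $\sigma=0$. The bounded sensitivity condition of Dadi & Cevher (2025, Assumption 5.10) implies Assumption 2.2 for every batch size.

**Assumption 2.3** (Initialization). $c_{\rm LS}(\mu_0)\le1$ and $D_2(\mu_0\|\pi)\le H$, where $H\ge1$.

**Lemma 2.4** (Gaussian start). *Under Assumption 2.1, $\mu_0=\mathcal N(x_0,I)$ satisfies*
$$D_2(\mu_0\|\pi)\le2\big(V(x_0)-\inf V\big)+\tfrac d2\log(e\kappa).$$

### 2.3. Isoperimetry

We use the following standard facts (Bakry et al., 2014, Chapters 5 and 9). Norms of functions on $\mathbb R^d$ are taken under $\pi$.

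- **Hypercontractivity.** Under Assumption 2.1, $\|P_tf\|_q\le\|f\|_p$ if $1<p\le q$ and $q-1\le(p-1)e^{2t/\kappa}$.
- **Reverse hypercontractivity.** Under the same assumption, $\|P_tf\|_q\ge\|f\|_p$ for $f\ge0$ if $q\le p<1$ and $1-q\le(1-p)e^{2t/\kappa}$.
- **Bakry–Émery and Holley–Stroock.** An $a$-strongly log-concave law has $c_{\rm LS}\le1/a$. Multiplying a density by $w>0$ multiplies $c_{\rm LS}$ by at most $\sup w/\inf w$.
- **Rothaus' lemma.** $\operatorname{Ent}u^2\le\operatorname{Ent}(u-\mathbb Eu)^2+2\operatorname{Var}u$.
- **Transport.** $W_1(\rho,\nu)^2\le2c_{\rm LS}(\nu)\,\mathrm{KL}(\rho\|\nu)$.

## 3. Related Work

Vempala & Wibisono (2019) assume an LSI for the biased limit of the Langevin algorithm in their Rényi analysis. Chewi et al. (2022) prove Rényi sampling guarantees without that assumption, by an argument that does not need an LSI for the iterates. Under strong convexity, a uniform LSI follows from the one-step recursion.

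Beyond convexity, Monmarché et al. (2024) treat time-inhomogeneous diffusions that contract at large distances, under a high-temperature or perturbative condition. Lu (2026) obtains dimension-free LSI and Gaussian isoperimetric constants at every temperature for semiconvex potentials whose gradient is strongly monotone on *all well-separated pairs of points*. These two-point conditions follow neither from an LSI for the target nor from one-point dissipativity.

The closest work is Dadi & Cevher (2025). Their Theorem 5.5 treats one-point dissipativity for $\frac{31}{32m}<\eta\le\frac m{2L^2}$. Since necessarily $m\le L$, this range is empty as printed. Theorem 6.1 follows their idea that Gaussian noise upgrades tail bounds to an LSI, but uses the noise of many steps. It covers every positive step size up to their upper endpoint.

| | Structural assumption | Process | Uniform LSI constant |
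|---|---|---|---|
| Chourasia et al.; Ye & Shokri | strong convexity | discrete | dimension-free |
| Monmarché et al. | two-point, with further conditions | diffusion | finite |
| Lu | two-point | diffusion | dimension-free |
| Theorems 5.1 and 5.2 | LSI for the target | diffusion, small-step SGLD | $H^{\kappa+o(1)}$ in the worst case |
| Theorem 6.1 | one-point dissipativity | SGLD given the batches | exponential in $d$ |

Several of our tools come from elsewhere.

- Combining Girsanov's theorem with continuous-time Rényi decay follows Ganesh & Talwar (2020) and Chewi et al. (2022). Absorbing centered minibatch noise into the Gaussian noise follows Das et al. (2023).
- Decomposing a law as a mixture and tightening a defective LSI appears in Chen et al. (2021), Monmarché et al. (2024) and Lu (2026).
- Appendix C uses the geometry of the solenoid (Smale, 1967) and a two-scale argument in the manner of Otto & Reznikoff (2007).
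- Appendix D adapts the semigroup approach to isoperimetry of Bakry & Ledoux (1996) and Ledoux (2011).

## 4. Analysis template

We use the diverging estimate only over the last unit of time, where it costs a constant factor. The entropy that this window does not account for is controlled through the stationary diffusion. Assumptions 2.1 and 2.2 are in force, and proofs are in Appendix A.

### 4.1. Short times

**Lemma 4.1** (Local growth). *If $h\sigma^2\le1/2$, then $c_{\rm LS}(\nu K^j)\le e^{2jh}(c_{\rm LS}(\nu)+2)$ for every $\nu$.*

The corresponding bound for $\nu P_t$ is classical (see Monmarché et al., 2024, Proposition 1.1).

### 4.2. Comparison with the stationary diffusion

Fix a window of $j$ steps and put $T=jh$. Let $\mathsf R$ be the law of $(Z_0,Z_h,\dots,Z_T)$ with $Z_0\sim\pi$. Let $W$ be the density, relative to $\mathsf R$, of the law of $j$ steps of (1) started from $\pi$. Moments of $W$ are taken under $\mathsf R$.

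**Lemma 4.2** (Two-sided comparison). *If $r\ge2$ is an integer and $Th(r^2d+r^4\sigma^4)\le c$, then $\mathbb EW^{r}\le2$ and $\mathbb EW^{-r}\le2$.*

### 4.3. Combining the estimates

**Proposition 4.3** (Transfer of the LSI). *For every $A\ge2$ there is $C_A\ge4$ with the following property. Suppose that $h\sigma^2\le1/2$, $jh\in[1/2,1]$, $k\ge j$ and $q\ge C_A\kappa$. If*
$$\mathbb E_\pi\psi_{k-j}^{q},\quad\mathbb E_\pi\psi_{k-j}^{-q},\quad\mathbb E_\pi\psi_k^{-q},\quad\mathbb EW^q$$
*are all at most $A$, then $c_{\rm LS}(\mu_k)\le400\kappa$.*

The proposition needs no pointwise bound on $\psi_k$ and no estimate of its derivatives.

## 5. Uniform LSI under isoperimetry

### 5.1. The upper bound

**Theorem 5.1** (Uniform LSI). *For every $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that the following holds. Under Assumptions 2.1–2.3, let*
$$h\le\frac1{C_\varepsilon\,\kappa^3\log(2\kappa)\,(d+\kappa^2\sigma^4)},\qquad t_*=(1+\varepsilon)\frac\kappa2\log H+\kappa\log(C_\varepsilon\kappa).$$
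*Then $c_{\rm LS}(\mu_k)\le400\kappa$ whenever $kh\ge t_*$, and*
$$\sup_{k\ge0}c_{\rm LS}(\mu_k)\le3(C_\varepsilon\kappa)^{2\kappa}H^{(1+\varepsilon)\kappa}.$$
*For the diffusion marginals $\mu_0P_t$, the same conclusions hold with $\varepsilon=0$ and a universal constant in place of $C_\varepsilon$.*

The proof is in Appendix B. The laws $\mu_k$ include the randomness of the batches. Since the LSI passes to weak limits, any limit law of the iterates also has constant at most $400\kappa$.

### 5.2. A matching lower bound

**Theorem 5.2** (Sharpness). *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. For all sufficiently large $H$ and all $d\ge C_{\kappa,\varepsilon}\log H$, there are $V\in C^\infty(\mathbb R^d)$, $\mu_0=\mathcal N(x_0,I)$ and $T\ge(1-\varepsilon)\frac\kappa2\log H$ such that*
$$\|\nabla^2V\|\le1,\qquad c_{\rm LS}(\pi)\le\kappa,\qquad D_2(\mu_0\|\pi)\le H,\qquad c_{\rm P}(\mu_0P_T)\ge H^{(1-\varepsilon)\kappa}.$$
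*The last inequality also holds for the full-batch iterate $\mu_{\lceil T/h\rceil}$, for all sufficiently small $h$.*

Taking $H=d$ in the two theorems gives the worst-case order $d^{\kappa+o(1)}$.

The construction is in Appendix C. One coordinate relaxes slowly and serves as a clock. While it runs, the potential repeatedly copies an angle, multiplied by an integer $M$, into a new plane and enlarges that plane. The law is stretched along an exponentially long closed curve. All this happens so far into the tail of $\pi$ that the target's LSI constant is almost unchanged.

### 5.3. Consequence for stability

**Corollary 5.3.** *Let $(\mu'_k)$ satisfy the hypotheses of Theorem 5.1 with $\varepsilon=1$ and gradients $g'$. Let $(\mu_k)$ use the same initialization, step size and batch distribution, with gradients $g$. If $|g(x,B)-g'(x,B)|^2\le S$ for all $x,B$, then for every $q\ge1$,*
$$\sup_kD_q(\mu_k\|\mu_k')\le C\,q\,\kappa S\,\big(q+\log(2\kappa H)\big).$$

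Suppose these hypotheses hold uniformly over pairs of datasets and the evaluation loss is $s$-sub-Gaussian. The bound of Xu & Raginsky (2017) then gives an expected generalization gap of at most $Cs\sqrt{\kappa S\log(2\kappa H)/n}$ at every iteration. Corollary 6.6 of Dadi & Cevher (2025) allows larger steps and assumes only bounded variance, but it has additive terms polynomial in $d$ that remain when the datasets coincide.

## 6. Uniform LSI under dissipativity

We now drop Assumptions 2.1–2.3 and fix the batches, writing $g_k=g(\cdot,B_k)$.

**Theorem 6.1.** *Suppose that $\langle x,g_k(x)\rangle\ge m|x|^2-b$ for all $k,x$, where $0<m\le1$ and $b\ge0$. Let $0<h\le m/2$ and $X_0\sim\mathcal N(0,vI)$ with $0\le v\le1$. Then the laws of the iterates, given the batches, satisfy*
$$\sup_kc_{\rm LS}(\mu_k)\le\exp\Big(\frac Cm\Big(d+b+\log\frac2m\Big)\Big).$$

In the original units, the step-size condition is $\eta\le m/(2L^2)$ and the bound is

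$$\frac1{\beta L}\exp\Big(\frac{CL}m\Big(d+\beta b+\log\frac{2L}m\Big)\Big).$$

Appendix D proves the stronger Gaussian isoperimetric inequality.

## 7. Conclusion

For smooth losses, bounded gradient noise, a Gaussian start and small steps, an LSI for the target gives a uniform LSI for the iterates. In the worst case the constant rises to $H^{\kappa+o(1)}$ and then returns to the order of the target's. Because the transient lasts only for a time of order $\kappa\log(\kappa H)$, it costs just a logarithm in stability bounds. We do not claim that the step-size threshold, the $\kappa$-dependent prefactor or the constant in Theorem 6.1 is optimal.

## A. Analysis template proofs

### A.1. Proof of Lemma 2.4

Let $\mathcal Z=\int e^{-V}$ and $\mathcal Z_0=\int e^{-|x|^2/2}dx$. The quadratic upper bound on $V$ at $x_0$ gives

$$\int\frac{\mu_0^2}\pi\le\frac{\mathcal Z}{\mathcal Z_0}\exp\Big(V(x_0)+\tfrac12|\nabla V(x_0)|^2\Big).$$

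Smoothness gives $\frac12|\nabla V(x_0)|^2\le V(x_0)-\inf V$. The Poincaré inequality gives $\operatorname{Cov}(\pi)\preceq\kappa I$. Since Gaussians maximize entropy for a given covariance,

$$\inf V+\log\mathcal Z\le\mathbb E_\pi V+\log\mathcal Z\le\log\mathcal Z_0+\tfrac d2\log(e\kappa).$$

Combining the three bounds proves the lemma. ∎

### A.2. Proof of Lemma 4.1

For $v\in\{h,2h\}$, let $K_v(x,\cdot)$ be the law of $Y+\sqrt vN$, where $Y=x-hg(x,B)$. Since $|Y-\mathbb EY|\le h\sigma$, its density $p$ satisfies

$$-\nabla^2\log p(y)=\frac Iv-\frac{\operatorname{Cov}(Y\mid Y+\sqrt vN=y)}{v^2}\succeq\frac I{2v}.$$

Hence $c_{\rm LS}(K_v(x,\cdot))\le2v$. Differentiating under the expectation gives $|\nabla K_vf|\le(1+h)K_v|\nabla f|$. By Cauchy–Schwarz,

$$\frac{|\nabla K_vf|^2}{K_vf}\le(1+h)^2K_v\frac{|\nabla f|^2}f.$$

The identity $\operatorname{Ent}_{\nu K_v}f=\mathbb E_\nu\operatorname{Ent}_{K_v(x,\cdot)}f+\operatorname{Ent}_\nu K_vf$ now yields

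$$c_{\rm LS}(\nu K_v)\le(1+h)^2c_{\rm LS}(\nu)+2v.\tag{2}$$

Iterating with $v=2h$ proves the lemma. ∎

### A.3. Proof of Lemma 4.2

Write $W=W_1W_2$, where $W_1$ compares the full-batch chain with $\mathsf R$ and $W_2$ compares SGLD with the full-batch chain.

*Discretization.* We use the forward–backward decomposition of Lyons & Zheng (1988). By reversibility, both vectors

$$\pm(Z_t-Z_0)+\int_0^t\nabla V(Z_u)\,du$$

have law $\mathcal N(0,2tI)$. Half their difference is $Z_t-Z_0$. Convexity therefore gives

$$\mathbb Ee^{\theta|Z_t-Z_0|^2}\le(1-4\theta t)^{-d/2}\qquad(0\le4\theta t<1).\tag{3}$$

Put $e_t=\nabla V(Z_t)-\nabla V(Z_{h\lfloor t/h\rfloor})$ and $\mathcal M=2^{-1/2}\int_0^Te_t\cdot dB_t$. By Girsanov's theorem, $W_1$ is the conditional expectation of $e^{\mathcal M-\langle\mathcal M\rangle/2}$ given the grid values. For $1\le|\rho|\le2r+1$, Jensen's inequality and Cauchy–Schwarz give

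$$\mathbb EW_1^\rho\le\big(\mathbb Ee^{(2\rho^2-\rho)\langle\mathcal M\rangle}\big)^{1/2}\le\Big(\mathbb Ee^{\frac32\rho^2\int_0^T|e_t|^2dt}\Big)^{1/2}\le(1-6\rho^2Th)^{-d/4}.$$

The last step uses Jensen's inequality in time, the Lipschitz bound on $\nabla V$, stationarity and (3). It also verifies Novikov's condition.

*Minibatches.* Under the full-batch chain, $W_2$ is a product of $T/h$ factors. Given the current point $x$, the next factor is

$$w(N)=\mathbb E_Be^{\langle a,N\rangle-|a|^2/2},\qquad a=\sqrt{h/2}\,\big(\nabla V(x)-g(x,B)\big).$$

Here $\mathbb Ea=0$ and $|a|^2\le s:=h\sigma^2/2$. The hypothesis and $T\ge h$ imply $2rs\le1$. Let $2\le\rho\le2r$ be an integer, and let $a_1,\dots,a_\rho$ be independent copies of $a$. Gaussian integration and Hoeffding's lemma give

$$\mathbb Ew^\rho=\mathbb E\exp\Big(\sum_{i<i'}\langle a_i,a_{i'}\rangle\Big)\le e^{\rho^4s^2/8},$$

because the sum is centered and bounded by $\rho^2s/2$. Also $\mathbb Ew=1$, and $w\ge e^{-s/2}$ by Jensen's inequality. Taylor's formula at $1$ gives

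$$\mathbb Ew^{-\rho}\le1+\tfrac12\rho(\rho+1)e^{(\rho+2)s/2}\operatorname{Var}w\le e^{C\rho^2s^2}.$$

Conditioning successively, $\mathbb E[W_1W_2^{\pm2r}]\le e^{Cr^4\sigma^4hT}$. Finally,

$$\mathbb EW^{\pm r}\le\big(\mathbb EW_1^{\pm2r-1}\big)^{1/2}\big(\mathbb E[W_1W_2^{\pm2r}]\big)^{1/2}\le e^{CTh(r^2d+r^4\sigma^4)}\le2.\qquad∎$$

### A.4. Proof of Proposition 4.3

Let $\mathsf P$ be the law of $(X_{k-j},\dots,X_k)$. Then $d\mathsf P/d\mathsf R=\psi_{k-j}(Z_0)W$, whose $(q/2)$-th moment is at most $A$.

Take a smooth $f$ with bounded gradient, bounded above and away from zero, and with $\mathbb E_{\mu_k}f=1$. Let $\mathsf Q=f(X_k)\mathsf P$, with first and last marginals $Q_0,Q_1$. Put

$$\Lambda=\operatorname{Ent}_{\mu_k}f=\mathrm{KL}(\mathsf Q\|\mathsf P),\qquad\Lambda_0=\mathrm{KL}(Q_0\|\mu_{k-j}),\qquad\mathcal I=\mathbb E_{\mu_k}\frac{|\nabla f|^2}f.$$

Lemma 4.1 gives $c_{\rm LS}(K^j(x,\cdot))\le2e^2\le15$. The entropy decomposition therefore gives

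$$\Lambda-\Lambda_0\le\tfrac{15}2\mathcal I.\tag{4}$$

*Step 1: change the reference measure.* Let $\mathcal K=\mathrm{KL}(\mathsf Q\|\mathsf R)$, which is finite. The Donsker–Varadhan inequality gives

$$\mathcal K-\Lambda=\mathbb E_{\mathsf Q}\log\frac{d\mathsf P}{d\mathsf R}\le\frac2q(\mathcal K+\log A).$$

In particular, $\mathcal K\le2\Lambda+\log A$. The same inequality and data processing give

$$\Lambda-\mathrm{KL}(Q_1\|\pi)=\mathbb E_{Q_1}\log\psi_k^{-1}\le\frac1q(\mathcal K+\log A),$$

and likewise for $\Lambda_0-\mathrm{KL}(Q_0\|\pi)$. All three differences are thus at most $\delta:=4(\Lambda+\log A)/q$.

*Step 2: use hypercontractivity.* Put $\gamma=e^{-2jh/\kappa}$. For $F,G\ge0$, hypercontractivity gives

$$\mathbb E_{\mathsf R}[F(Z_0)G(Z_{jh})]\le\|F\|_{1+\gamma}\|G\|_2.$$

Take $F=(dQ_0/d\pi)^{1/(1+\gamma)}$ and $G=(dQ_1/d\pi)^{1/2}$, and apply Donsker–Varadhan to $\log(FG)$. This gives the entropic form of the inequality (compare Carlen & Cordero-Erausquin, 2009):

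$$\mathcal K\ge\frac{\mathrm{KL}(Q_0\|\pi)}{1+\gamma}+\frac{\mathrm{KL}(Q_1\|\pi)}2.$$

By Step 1, $\Lambda_0\le\frac{1+\gamma}2\Lambda+4\delta$. Since $1-\gamma\ge1/(2\kappa)$, (4) implies

$$\Lambda\le30\kappa\mathcal I+16\kappa\delta.$$

Choose $C_A$ so that $16\kappa\delta\le(\Lambda+1)/10$. Then $\Lambda\le34\kappa\mathcal I+1/9$. By homogeneity and approximation, every bounded Lipschitz $u$ satisfies, under $\mu_k$,

$$\operatorname{Ent}u^2\le136\kappa\,\mathbb E|\nabla u|^2+\tfrac19\mathbb Eu^2.\tag{5}$$

*Step 3: remove the defect.* If $u$ vanishes on a set of measure at least $1/2$, Jensen's inequality gives $\operatorname{Ent}u^2\ge(\log2)\mathbb Eu^2$. Since $\log2-1/9>1/2$, (5) gives $\mathbb Eu^2\le272\kappa\,\mathbb E|\nabla u|^2$.

For general $u$, apply this to the positive and negative parts of $u$ minus a median. This gives $c_{\rm P}(\mu_k)\le272\kappa$. Rothaus' lemma and (5), applied to $u-\mathbb Eu$, now yield

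$$\operatorname{Ent}u^2\le\big(136+\tfrac{19}9\cdot272\big)\kappa\,\mathbb E|\nabla u|^2\le800\kappa\,\mathbb E|\nabla u|^2.\qquad∎$$

## B. Uniform LSI under isoperimetry

### B.1. Proof of Theorem 5.1

For $C_\varepsilon$ large, the step-size condition gives $h\le1/2$ and $h\sigma^2\le1/2$. It also ensures that Lemma 4.2 applies to all windows and moments used below, since these have $T=O_\varepsilon(\kappa\log(2\kappa))$ and $r=O_\varepsilon(\kappa)$.

For a window of length $T=jh$,

$$\psi_{k+j}(Z_T)=\mathbb E_{\mathsf R}[\psi_k(Z_0)W\mid Z_T].$$

Let $p>1$ have conjugate exponent $p'$. The conditional Hölder inequality, reversibility and Cauchy–Schwarz give

$$\|\psi_{k+j}\|_q\le\|P_T\psi_k^p\|_{2q}^{1/p}\,\|W\|_{\max(2q,p')}.\tag{6}$$

Monotonicity of Rényi divergence in its order gives

$$\log\|\psi_k\|_{1+u}\le uD_2(\mu_k\|\pi)\qquad(0<u\le1).\tag{7}$$

*Step 1: burn-in.* Choose $\theta\le1/20$, the reciprocal of an integer, so that

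$$\frac{1+\log(1/\theta)}{\log(1/(10\theta))}\le1+\varepsilon.$$

Let $j_0=\lceil\kappa\log(1/\theta)/(2h)\rceil$ and $j_0\le j\le2j_0$, so that $e^{-2T/\kappa}\le\theta$. With $p=1+\theta$, hypercontractivity gives

$$\|P_T\psi_k^p\|_4^{1/p}\le\|\psi_k\|_{(1+\theta)(1+3\theta)}\le\|\psi_k\|_{1+5\theta}.$$

Using (6) with $q=2$, then (7) and Lemma 4.2, we obtain

$$D_2(\mu_{k+j}\|\pi)\le10\theta\,D_2(\mu_k\|\pi)+1.$$

Let $i_0=1+\lfloor\log H/\log(1/(10\theta))\rfloor$. Any $k\ge i_0j_0$ is a sum of at least $i_0$ integers in $[j_0,2j_0]$. Hence

$$D_2(\mu_k\|\pi)\le3\qquad\text{for all }k\ge i_0j_0.\tag{8}$$

Moreover, $i_0j_0h\le(1+\varepsilon)\frac\kappa2\log H+O_\varepsilon(\kappa)$.

*Step 2: high positive and negative moments.* Let $A=2e^9$ and $q=\lceil C_A\kappa\rceil$. Put $p=1+1/q$ and $j=\lceil\kappa\log(2q)/h\rceil$. Then $p'=q+1$ and $e^{2T/\kappa}\ge4q^2$. Take $k\ge i_0j_0$.

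Hypercontractivity, (7) and (8) give $\|P_T\psi_k^p\|_{2q}^{1/p}\le\|\psi_k\|_{p^2}\le e^{9/q}$. By (6), $\mathbb E_\pi\psi_{k+j}^q\le A$.

For the negative moment, apply the conditional Hölder inequality to $\psi_k^{1/p}=(\psi_kW)^{1/p}W^{-1/p}$. This gives

$$\psi_{k+j}^{-q}\le\big(P_T\psi_k^{1/p}\big)^{-(q+1)}\,\mathbb E[W^{-q}\mid Z_T].\tag{9}$$

Since $(2q+3)(q+1)\le4q^2$, reverse hypercontractivity and Jensen's inequality under $\mu_k$ give

$$\|P_T\psi_k^{1/p}\|_{-2(q+1)}\ge\big(\mathbb E_\pi\psi_k^{1/p^2}\big)^p\ge e^{-(p-1/p)\mathrm{KL}(\mu_k\|\pi)}\ge e^{-6/q}.$$

Cauchy–Schwarz in (9) gives $\mathbb E_\pi\psi_{k+j}^{-q}\le\sqrt2e^{6(q+1)/q}\le A$.

*Step 3: conclusion.* Both moment bounds hold at every index from $i_0j_0+j$ onward. Apply Proposition 4.3 with a window of $\lfloor1/h\rfloor$ steps. This gives $c_{\rm LS}(\mu_k)\le400\kappa$ for $kh\ge t_*$, once $C_\varepsilon$ is large enough. At earlier times, Lemma 4.1 gives $c_{\rm LS}(\mu_k)\le3e^{2t_*}$. This is the stated uniform bound, and it exceeds $400\kappa$ when $C_\varepsilon\ge12$.

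For the diffusion, $W=1$ and windows may have any real length. Hypercontractivity and (7) give $D_2(\mu_0P_t\|\pi)\le2e^{-2t/\kappa}H$. Thus (8) holds from time $\frac\kappa2\log H$ onward, and the remaining steps are unchanged. ∎

### B.2. Proof of Corollary 5.3

We use the half-step template of Dadi & Cevher (2025), splitting the noise in (1) into two parts of variance $h$. Adjoining the common batch variable and applying Rényi composition shows that the first half-step adds at most $qhS/2$ to $D_q$.

For the second half-step we use the heat-flow contraction of Chen et al. (2022, proof of Theorem 3). If $c_{\rm LS}(\nu')\le\alpha$, convolving both measures with $\mathcal N(0,hI)$ multiplies $D_q(\nu\|\nu')$ by at most $(1+h/\alpha)^{-1/q}$.

By (2) and Theorem 5.1, we can take $\alpha=C\kappa$ once $kh\ge t_*$. Before that time, data processing gives a factor of at most one. Summing the geometric series gives

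$$D_q(\mu_k\|\mu_k')\le CqS(t_*+q\kappa).\qquad∎$$

## C. Proof of the lower bound

Fix $a\in(1/\kappa,1)$, $\lambda\in(\max(a,\frac12),1)$ and an integer $M\ge2$. We work on $\mathbb R\times\mathbb C^J$, identifying $\mathbb C$ with $\mathbb R^2$, and let $J\to\infty$. Constants in $O(\cdot)$ may depend on $\kappa,a,\lambda,M$, but not on $J$.

### C.1. The construction

Fix smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ be supported in $[\frac12,2]$ and equal to one on $[\frac34,\frac54]$. Let $\chi_2$ equal one on $(-\infty,2]$ and zero on $[3,\infty)$. Define

$$\Gamma(z,z')=\frac{c_0}M\,\chi_1(|z|)\,\chi_2(M|z'|)\operatorname{Re}\Big(\overline{z'}\,(z/|z|)^M\Big).$$

On its support, $|z'|\le3/M$ and $|z|\ge1/2$. The function has size at most $3c_0M^{-2}$, and each of the first two derivatives costs at most a factor $CM$. Hence a universal $c_0\in(0,1]$ ensures $\|\nabla^2\Gamma\|\le1/2$ for every $M$.

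Put

$$\ell=3+\lambda^{-1}\log(M/c_0),\qquad t_j=(j-1)\ell,\qquad T=t_J.$$

Choose smooth $\rho_1,\rho_2$ with values in $[0,1]$, supported in $(0,2)$ and $(2,\ell)$ respectively, with $\int\rho_1=1$ and $\int\rho_2=\ell-3$. Define the schedule

$$\Psi(t,z)=-\sum_{j=1}^{J-1}\Big[\rho_1(t-t_j)\Gamma(z_j,z_{j+1})+\rho_2(t-t_j)\frac\lambda2|z_{j+1}|^2\Big].$$

At most one term is active at a time. Thus $\|\nabla_z^2\Psi\|\le\lambda$. Both $\Psi$ and $\nabla_z\Psi$ vanish at $z=0$.

**An ideal stage.** Suppose that $\frac34<|z_j|<\frac54$ and $z_{j+1}=0$ at time $t_j$, and write $u_j=z_j/|z_j|$. Consider the flow $\dot z=-\nabla_z\Psi(t,z)$. The first term moves $z_{j+1}$ along a ray to $(c_0/M)u_j^M$. It exerts no force on $z_j$, because the two phases are aligned and $\chi_1$ is locally constant. The second term multiplies $z_{j+1}$ by $M/c_0$. Over $[t_j,t_{j+1}]$, the flow therefore performs

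$$(z_j,0)\longmapsto(z_j,u_j^M).\tag{10}$$

**The clock.** Put

$$R=J^3,\qquad s_0=R^{10}e^{a(T+2)},\qquad\vartheta(s)=a^{-1}\log(s_0/s).$$

Let $\omega(t)=\chi_2(t-T+1)$ and $\chi(w)=\chi_2(\log|w|/\log R)$, with $\chi(0)=1$. Define

$$U(s,w)=\omega(\vartheta(s))\,\chi(w)\Big[R^2\Psi(\vartheta(s),w/R)-\frac a2|w|^2\Big]$$

for $s>0$, and $U=0$ otherwise. This function is smooth, and it vanishes for $s\le R^{10}$ and for $|w|\ge R^3$. Set

$$V(s,w)=\frac a2(s^2+|w|^2)+U(s,w),\qquad x_0=(s_0,R,0,\dots,0).$$

### C.2. The target satisfies the assumptions

Since $\vartheta'(s)=-1/(as)$, we have uniformly

$$|U|=O(R^6),\qquad|\partial_sU|+|\partial_s^2U|+|\partial_s\nabla_wU|=O(R^{-4}).\tag{11}$$

*Smoothness.* The bracket in the definition of $U$ is $O(|w|^2)$, and its gradient is $O(|w|)$. Also $\|\nabla^i\chi\|=O(|w|^{-i}/\log R)$ for $i=1,2$. Therefore

$$\nabla_w^2V=\omega\chi\,\nabla_z^2\Psi+(1-\omega\chi)aI+O(1/\log R).$$

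Together with (11), this gives $\|\nabla^2V\|\le\lambda+o(1)\le1$.

*The LSI.* By (11), each conditional law $\pi(ds\mid w)$ is $a'$-strongly log-concave, with $a'=a-o(1)$. The marginal of $w$ is proportional to $e^{-a|w|^2/2}\zeta(w)$, where $\zeta(w)=\mathbb E_{s\sim\mathcal N(0,1/a)}e^{-U(s,w)}$. Since

$$\sup_w|\zeta(w)-1|\le e^{O(R^6)-aR^{20}/2}=o(1),$$

this marginal has LSI constant at most $(1+o(1))/a$.

For $f>0$, put $\bar f=\mathbb E[f\mid w]$ and

$$\mathcal I_s=\mathbb E\big[|\partial_sf|^2/f\mid w\big],\qquad\mathcal I_w=\mathbb E\big[|\nabla_wf|^2/f\mid w\big].$$

Differentiation gives $\nabla\bar f=\mathbb E[\nabla_wf\mid w]-\operatorname{Cov}(f,\nabla_wU\mid w)$. The map $s\mapsto\nabla_wU$ is $\delta$-Lipschitz with $\delta=o(1)$. The conditional transport and log-Sobolev inequalities bound the norm of the covariance by $(\delta/a')\sqrt{\bar f\mathcal I_s}$. Hence

$$\frac{|\nabla\bar f|^2}{\bar f}\le\Big(\sqrt{\mathcal I_w}+\frac\delta{a'}\sqrt{\mathcal I_s}\Big)^2\le(1+o(1))\mathcal I_w+o(1)\mathcal I_s.$$

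Inserting this into $\operatorname{Ent}_\pi f=\mathbb E\operatorname{Ent}(f\mid w)+\operatorname{Ent}\bar f$ gives $c_{\rm LS}(\pi)\le(1+o(1))/a\le\kappa$.

*Initialization.* For large $J$, Lemma 2.4 and (11) give $D_2(\mu_0\|\pi)\le H_J:=2s_0^2$. Note that

$$\log H_J=2aT+O(\log J).\tag{12}$$

### C.3. The diffusion follows the schedule

Write the diffusion as $(s(t),w(t))$, and put $z=w/R$. Consider the event that every real coordinate of $Z_0-x_0$, and of $\sqrt2B_t$ for $t\le T$, is at most $J^2$ in absolute value. Since $T=O(J)$, its probability is at least $1-e^{-J^2}$ for large $J$. We work on this event.

Variation of constants, integration by parts in the noise term and (11) give $|s(t)-s_0e^{-at}|\le4J^2$. Consequently,

$$|\vartheta(s(t))-t|=O(J^2R^{-10})\qquad(t\le T).$$

Until $\max_j|z_j|$ first reaches 2, both cutoffs $\omega,\chi$ equal one. Put $\iota=2/J$. Up to that time,

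$$z(t)=z(0)-\int_0^t\nabla_z\Psi(r,z(r))\,dr+e(t),\qquad\max_j|e_j(t)|\le\iota,$$

where $e$ collects the noise and the clock error. Initially, $|z_1-1|\le\iota$ and $|z_j|\le\iota$ for $j\ge2$.

Before time $t_j$, the schedule does not involve $z_{j+1}$, so $|z_{j+1}(t_j)|\le2\iota$. During $[t_j,t_{j+1}]$ it involves only $(z_j,z_{j+1})$. If $\frac34<|z_j(t_j)|<\frac54$, Grönwall's lemma keeps this pair within $O(\iota)$ of the ideal trajectory (10) started from $(z_j(t_j),0)$.

In particular, $|z_{j+1}(t_{j+1})|=1+O(\iota)$, so the condition holds again at the next stage. The implied constant does not grow with $j$, because the ideal output has modulus exactly one. After $t_{j+1}$, the coordinate $z_j$ moves by at most $2\iota$.

By induction, no coordinate reaches modulus 2. At time $T$,

$$\Delta(z):=\max\Big\{\max_{j\le J}\big||z_j|-1\big|,\ \max_{j<J}|u_{j+1}-u_j^M|\Big\}=O(1/J)<\frac18.\tag{13}$$

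### C.4. A test function with exponentially small gradient

On $\{\Delta<1/4\}$, the principal arguments $\delta_j=\operatorname{Arg}(u_{j+1}/u_j^M)$ are smooth. On this set, define

$$F=\min(1,2-8\Delta)\cdot u_1\exp\Big(i\sum_{j=1}^{J-1}M^{-j}\delta_j\Big),$$

and set $F=0$ elsewhere. Writing $u_j=e^{i\phi_j}$ locally, the differential of the phase telescopes:

$$d\phi_1+\sum_{j=1}^{J-1}M^{-j}(d\phi_{j+1}-M\,d\phi_j)=M^{-(J-1)}d\phi_J.$$

As a function of $w$, $F$ is therefore $O(1/R)$-Lipschitz, and $|\nabla F|\le2M^{-(J-1)}/R$ on $\{\Delta<1/8\}$. By (13), under $\mu_0P_T$ and for large $J$,

$$\mathbb E|\nabla F|^2\le5M^{-2(J-1)}R^{-2},\qquad\mathbb E|F|^2\ge\tfrac12.\tag{14}$$

To bound the variance from below, consider the rotation $w_j\mapsto e^{iM^{j-1}\alpha}w_j$. It preserves $V$ and multiplies $F$ by $e^{i\alpha}$. Its only effect on $\mu_0$ is to move the mean of $w_1$ from $R$ to $Re^{i\alpha}$.

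For $\alpha=1/R$, the rotated initial law has $\chi^2$-divergence at most $e-1<2$ from $\mu_0$. The same bound holds at time $T$ by data processing. Cauchy–Schwarz gives

$$|e^{i\alpha}-1|^2\,|\mathbb EF|^2\le2\operatorname{Var}F.$$

Hence $\frac12\le\operatorname{Var}F+|\mathbb EF|^2\le(1+8R^2)\operatorname{Var}F$. Applying the Poincaré inequality to the real and imaginary parts of $F$, and using (14), we obtain

$$c_{\rm P}(\mu_0P_T)\ge cM^{2(J-1)}=c\exp\Big(2T\,\frac{\log M}\ell\Big).\tag{15}$$

### C.5. Choice of parameters

As $M\to\infty$, $(\log M)/\ell\to\lambda$. We can therefore choose $a,\lambda,M$ so that

$$\frac1a>\frac{\log M}{a\ell}>(1-\varepsilon)\kappa.$$

Given a large $H$, take the largest $J$ with $H_J\le H$. By (12), $\log H=(2a+o(1))T$ and $J=O(\log H)$. Thus $T\ge(1-\varepsilon)\frac\kappa2\log H$, and (15) is at least $2H^{(1-\varepsilon)\kappa}$.

To reach any dimension $d\ge2J+1$, append independent coordinates with potential $|y|^2/2$, started at stationarity. All the asserted bounds are preserved.

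Finally, the drift is Lipschitz, so the full-batch laws $\mu_{\lceil T/h\rceil}$ converge weakly to $\mu_0P_T$ as $h\to0$. The Poincaré constant is lower semicontinuous under weak convergence, as is seen by testing on smooth functions with bounded values and gradients. This proves the discrete assertion of Theorem 5.2. ∎

## D. Uniform LSI under dissipativity

Let $\Phi,\varphi$ be the standard Gaussian distribution function and density, and put $\mathsf I=\varphi\circ\Phi^{-1}$. We use the standard bounds

$$\mathsf I(p)\le p\sqrt{2\log(1/p)}\quad(0<p<1),\qquad\mathsf I(p)\ge cp\sqrt{\log(1/p)}\quad(0<p\le\tfrac12).$$

For a Borel set $E$ with $r$-neighborhood $E^r$, let $\nu^+(E)=\liminf_{r\downarrow0}(\nu(E^r)-\nu(E))/r$. If $\nu^+(E)\ge\mathsf I(\nu(E))/\Theta$ for all $E$, then $c_{\rm LS}(\nu)\le C\Theta^2$ (see Milman, 2012, Section 2). We prove this isoperimetric inequality for $\mu_k$, $k\ge1$.

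### D.1. Two consequences of Gaussian noise

Given $X_i$, the vector $X_k$ is an $e^{(k-i)h}$-Lipschitz function of $(N_{i+1},\dots,N_k)$. Gaussian isoperimetry and Fatou's lemma give

$$\mu_k^+(E)\ge e^{-(k-i)h}\,\mathbb E\,\mathsf I\big(\mathbb P(X_k\in E\mid X_i)\big).\tag{16}$$

**Lemma D.1.** *If $0<\mu_k(E)<1$ and $l=k-\lceil1/h\rceil\ge0$, then $u(x)=\Phi^{-1}(\mathbb P(X_k\in E\mid X_l=x))$ is 2-Lipschitz.*

*Proof.* By the Neyman–Pearson lemma, translating a set by a vector $\xi$ changes $\Phi^{-1}$ of its standard Gaussian measure by at most $|\xi|$.

Suppose $f$ is $\alpha$-Lipschitz. Then $\mathbb E\Phi(f(x+\sqrt{2h}N))$ is the Gaussian measure of

$$E_x=\{(z,z_0)\in\mathbb R^{d+1}:z_0\le f(x+\sqrt{2h}z)\}.$$

For $t\in[0,1]$, translating $E_{x+y}$ by $(ty/\sqrt{2h},-\alpha(1-t)|y|)$ puts it inside $E_x$. Optimizing over $t$, the function $\Phi^{-1}(\mathbb E\Phi(f(\cdot+\sqrt{2h}N)))$ is $(\alpha^{-2}+2h)^{-1/2}$-Lipschitz. Taking $t=1$ covers an indicator function in place of $\Phi\circ f$, with $\alpha^{-2}=0$.

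One backward step thus replaces $\alpha^{-2}$ by $(1+h)^{-2}(\alpha^{-2}+2h)$. After $j=\lceil1/h\rceil$ steps,

$$\alpha^{-2}=\frac{2(1-(1+h)^{-2j})}{2+h}\ge\frac12.\qquad∎$$

### D.2. Exponential integrability

Each $g_k$ is the gradient of a coercive function, so it has a zero. Dissipativity places that zero in the ball of radius $\sqrt{b/m}$. Thus $|g_k(x)|\le|x|+\sqrt{b/m}$, and $h\le m/2$ gives

$$|x-hg_k(x)|^2\le(1-mh)|x|^2+3hb.$$

Recall that $\mathbb Ee^{\theta|y+\sqrt{2h}N|^2}=(1-4\theta h)^{-d/2}e^{\theta|y|^2/(1-4\theta h)}$. Put $A=b+d$. For $0\le\theta\le m/8$, it follows that

$$\mathbb E\big[e^{\theta|X_{k+1}|^2}\mid X_k\big]\le\exp\big(\theta(1-mh/2)|X_k|^2+4\theta hA\big).$$

Iterating, and using $\mathbb Ee^{m|X_0|^2/8}\le e^d$, we obtain for $i\le l$

$$\mathbb E\big[e^{m|X_l|^2/8}\mid X_i\big]\le\exp\Big(\frac m8e^{-m(l-i)h/2}|X_i|^2+A\Big),\qquad\mathbb Ee^{m|X_l|^2/8}\le e^{2A}.\tag{17}$$

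### D.3. Proof of Theorem 6.1

Let $C_0$ be a sufficiently large universal constant. Put

$$D^2=\frac{C_0A}m,\qquad\tau=\frac2m\log\frac{C_0}m,\qquad l=k-\lceil1/h\rceil,\qquad i=l-\lceil\tau/h\rceil.$$

If $i<0$, then $X_k$ is a $Ce^\tau$-Lipschitz image of a standard Gaussian, and we may take $\Theta=Ce^\tau$. Assume now that $i\ge0$.

Let $p=\mu_k(E)\in(0,1)$, let $u$ be as in Lemma D.1, and put $y=-u(0)$. Both $\mathsf I(p)$ and the right side of (16) are unchanged by complementing $E$. In comparing them we may therefore assume $y\ge0$. By (17), $|X_l|\le D/4$ with probability at least $1/2$.

*Case 1: $y\le D$.* With probability at least $1/2$, $|u(X_l)|\le3D/2$. Applying (16) at index $l$ gives

$$\mu_k^+(E)\ge c\,\varphi(3D/2)\ge ce^{-2D^2}\mathsf I(p).$$

*Case 2: $y>D$.* Here

$$p=\mathbb E\Phi(u(X_l))\ge\tfrac12\Phi(-3y/2)\ge e^{-4y^2},$$

so $\mathsf I(p)\le\sqrt8\,py$. By (17), the event $\mathcal B=\{m|X_i|^2/8>6y^2\}$ has probability at most $e^{2A-6y^2}\le p/2$.

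Let $Y=\mathbb P(X_k\in E\mid X_i)$. Outside $\mathcal B$, Lemma D.1 and (17) give

$$\begin{aligned}Y&\le\Phi(-y/2)+\mathbb P(|X_l|>y/4\mid X_i)\\&\le e^{-y^2/8}+\exp\Big(-\frac{my^2}{128}+\frac{6my^2}{C_0}+A\Big)\le e^{-my^2/512}\le\frac12.\end{aligned}$$

The last two inequalities use $my^2\ge C_0A\ge C_0$. Hence $\mathsf I(Y)\ge c\sqrt m\,yY$ outside $\mathcal B$. Since $\mathbb E[Y;\mathcal B^c]\ge p/2$, applying (16) at index $i$ gives

$$\mu_k^+(E)\ge ce^{-\tau}\sqrt m\,yp\ge ce^{-\tau}\sqrt m\,\mathsf I(p).$$

In every case the isoperimetric inequality holds with $\Theta=C\max(e^{2D^2},e^\tau/\sqrt m)$. Substituting the values of $D$ and $\tau$ proves the theorem. ∎
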